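\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\KK}{\mathrm{KK}_\beta}
\newcommand{\Shares}{\mathrm{Shares}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\done}{\mathit{done}}
\newcommand{\flag}{\mathit{flag}}
\newcommand{\phase}{\mathit{phase}}
\newcommand{\Par}[1]{\medskip\noindent\textbf{#1}~}

\title{Solving the At-Most-Once Problem with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kentros and Kiayias on the
at-most-once problem for $n$ jobs and $m$ asynchronous processes that share
read/write memory and of which up to $m-1$ may crash. For every
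$\beta\ge m$, their algorithm $\KK$ is wait-free, never repeats a job, and
performs at least $n-\beta-m+2$ jobs, which is $n-2m+2$ for $\beta=m$. The
bound is attained with $m-1$ crashes when $n\ge\beta+m-1$. The proof
considers the smallest job that is announced infinitely often, and it has no
case analysis. We also give short proofs of their work bounds, in stronger
form. For $\beta\ge3m^2$, algorithm $\KK$ has work $O(nm\log n)$. A different
deterministic algorithm, which replaces their iterated construction, has
effectiveness $n-O(m^2\log n)$ and work $O(n+m^3\log^2m)$, and a variant of it
solves Write-All with the same work.
\end{abstract}

\section{Introduction}

In the \emph{at-most-once problem} of Kentros, Kiayias, Nicolaou and
Shvartsman~\cite{KKNS}, $m$ asynchronous processes must get through as many of
$n$ jobs as they can without ever repeating one. They communicate by reading
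and writing shared memory, and all but one of them may crash. The problem
models actions that are harmless to omit and harmful to duplicate.

The number of jobs that an algorithm is sure to perform is its
\emph{effectiveness}. A slow process cannot be told from a crashed one, so
some jobs must be given up, and no algorithm guarantees more than $n-m+1$
against $m-1$ crashes~\cite{KKNS}. The main theorem of Kentros and
Kiayias~\cite{KK} is that a wait-free deterministic algorithm guarantees
$n-2m+2$. We prove this theorem, for the same algorithm and for all values of
its parameter, in about a page.

\Par{Related Work:}
Algorithm $\KK$ of~\cite{KK} adapts the renaming algorithm of Attiya
\emph{et al.}~\cite{ABDPR}: a process selects a free job by rank, announces it,
and looks for conflicts. The difficulty is to show that conflicts cannot go on
forever. For renaming, the usual argument takes the \emph{process} of smallest
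rank among those that never finish, identifies the name that it ought to get,
and shows that the other processes eventually stay above that name and that
the chosen process then proposes it~\cite{AW,DFGK}. Kentros and Kiayias follow
this plan. They classify the processes and the jobs by their fate in the
execution, pass through three successive stabilization points, and finish with
four cases. Their work analysis rests on five further lemmas, which order the
collisions between two processes and extract progress from every three. To
reach linear work they iterate the algorithm on groups of jobs of decreasing
size.

Optimal effectiveness is achievable with randomization~\cite{Hillel,KKK}.
Chlebus and Kowalski~\cite{CK} study a related problem with an infinite supply
of names. In the \emph{Write-All} problem~\cite{KS97} every job must be done
at least once. Malewicz~\cite{Mal} solves it with work $O(n+m^4\log n)$ using
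test-and-set, and~\cite{KK} with work $O(n+m^{3+\epsilon}\log n)$ using reads
and writes. The algorithms of~\cite{KS08,ABGG} have a better dependence on $m$
than these, and than ours, and rely on auxiliary combinatorial objects.

\Par{Contributions:}
Our proof of the main theorem (Theorem~\ref{thm:main}) takes an extremal
\emph{job} in place of an extremal process. Below the smallest job that is
announced infinitely often, the memory eventually stops changing. From then on
everybody who selects that job computes the same rank for it. Different
processes select different ranks, so only one process is left selecting it,
and that process succeeds. There is no target job to identify and no need to
tell crashed processes from live ones. The selection rule enters only through
the fact that its ranks are distinct. We have not seen this argument
elsewhere.

We also recover the other bounds of~\cite{KK}. For $\beta\ge3m^2$, one double
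count shows that $\KK$ suffers at most $20n$ failed attempts. This gives work
$O(nm\log n)$, where~\cite{KK} has $O(nm\log n\log m)$. We do not analyze the
iterated algorithm of~\cite{KK}, whose stated effectiveness and work are
$n-O(m^2\log n\log m)$ and $O(n+m^{3+\epsilon}\log n)$. We replace it by a
direct algorithm with effectiveness $n-O(m^2\log n)$ and work
$O(n+m^3\log^2m)$, which also yields the bound for Write-All.

Several ingredients are borrowed. The safety proof is the standard
write-then-read argument, as in~\cite{ABDPR,KK}. Lemma~\ref{lem:far} is a
variant of~\cite[Lemma~5.1]{KK}, with a shorter proof. The direct algorithm
combines the termination flag of~\cite{KK} with the classical idea of
repeatedly dividing the remaining work evenly~\cite{KS97}. Our proofs use no
outside result except the existence of balanced search trees.

\Par{Outline:}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:alg} describes
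$\KK$. Section~\ref{sec:main} contains the whole proof of the main theorem.
Sections~\ref{sec:work}, \ref{sec:shares} and~\ref{sec:wa} treat the work of
$\KK$, the direct algorithm, and Write-All. Section~\ref{sec:end} concludes.

\section{Model, Definitions, and Efficiency}\label{sec:model}

We use the model and the measures of~\cite{KK}.

\subsection{Model and Adversary}

Processes $1,\dots,m$ share atomic read/write cells of $O(\log n)$ bits. An
\emph{execution} is a finite or infinite interleaving of their steps. An
adversary chooses the interleaving and may crash up to $f<m$ processes, which
then take no further steps. An execution is \emph{fair} if every process
crashes, halts, or takes infinitely many steps. An algorithm is
\emph{wait-free} if no process ever takes infinitely many steps. Thus in a
fair execution of a wait-free algorithm some process halts.

\subsection{The Problem and Its Measures}

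The set of jobs is $\J=\{1,\dots,n\}$, where $n\ge m$. The \emph{rank} of $x$
in a set $S\subseteq\J$ is $|S\cap[1,x]|$. In asymptotic bounds, logarithms
are taken to be at least $1$.

\begin{definition}
An algorithm \emph{solves the at-most-once problem} if no execution performs
a job twice. Its \emph{effectiveness} $E(n,m,f)$ is the least number of jobs
performed in a fair execution with at most $f$ crashes. Its \emph{work} is the
largest total number of basic operations in an execution. Performing a job, or
operating on a constant number of cells, costs $O(1)$.
\end{definition}

\section{Algorithm $\KK$}\label{sec:alg}

Figure~\ref{fig:kk} restates the automaton of~\cite{KK} as a loop. Our sets
$F$ and $T$ are its FREE and TRY, and $\J\setminus F$ is its DONE. The
parameter is an integer $\beta\ge m$.

\begin{figure}[ht]
\hrule\smallskip
\begin{tabbing}
00\quad\=\qquad\=\qquad\=\kill
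1\>$F\gets\J$;\quad $T\gets\emptyset$\\
2\>\textbf{while} $|F\setminus T|\ge\beta$ \textbf{do}\\
3\>\>$x\gets$ the element of $F\setminus T$ of rank $r_p(|F|)$\\
4\>\>$\nxt_p\gets x$\\
5\>\>read $\nxt_q$ for each $q\ne p$, and let $T$ be the set of jobs found\\
6\>\>\textbf{for} each $q\ne p$ \textbf{do}\\
 \>\>\>read the new entries of $\done_q$, up to its first empty cell, and delete them from $F$\\
7\>\>\textbf{if} $x\in F\setminus T$ \textbf{then} perform $x$; append $x$ to $\done_p$; delete $x$ from $F$
\end{tabbing}
\hrule
\caption{Algorithm $\KK$, code for process $p$.}\label{fig:kk}
\end{figure}

\Par{Shared Variables.}
Process $q$ is the only writer of a cell $\nxt_q$ and of an append-only array
$\done_q$, its \emph{log}. Both start empty. We say that $q$ \emph{holds} $x$
when $\nxt_q=x$ or $x$ is in $\done_q$.

\Par{Actions of process $p$.}
An iteration of the loop is a \emph{round}. Line~4 \emph{announces} $x$, and
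lines~5--6 are a \emph{scan}, which reads one cell at a time. The round
\emph{fails} if the test in line~7 is false. A process deletes from $F$ each
job that it performs, so it never performs the same job twice. Hence a log has
at most $n$ entries and every round is finite.

\Par{Ranks.}
Let $\delta(k)=\max\{1,(k-m+1)/m\}$ and
$r_p(k)=1+\lfloor(p-1)\delta(k)\rfloor$. Since $\delta(k)\ge1$,
\begin{equation}\label{eq:distinct}
r_1(k)<r_2(k)<\dots<r_m(k).
\end{equation}
Line~3 is well defined, because $|T|\le m-1$ and $\beta\ge m$ give, for
$k=|F|$,
\[
|F\setminus T|\ \ge\ \max\{m,\,k-m+1\}\ =\ m\,\delta(k)\ \ge\ r_p(k).
\]

\section{Correctness and Effectiveness Analysis}\label{sec:main}

Lemma~\ref{lem:safe} shows that no job is repeated and Lemma~\ref{lem:wf} that
the algorithm is wait-free. The effectiveness is then read off the loop
condition. We start with the one property of a scan that safety needs.

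\begin{lemma}\label{lem:scan}
If $q\ne p$ holds $x$ throughout a scan of $p$, then $x\notin F\setminus T$
at the end of the scan.
\end{lemma}

\begin{proof}
If $p$ does not find $x$ in $\nxt_q$, then $x$ is already in $\done_q$, which
$p$ reads afterwards.
\end{proof}

\begin{lemma}\label{lem:safe}
Algorithm $\KK$ solves the at-most-once problem.
\end{lemma}

\begin{proof}
A process that performs $x$ holds it forever from the announcement in that
round, since it logs $x$ before announcing again. If two processes performed
$x$, the one that announced later would therefore fail its round, by
Lemma~\ref{lem:scan}.
\end{proof}

Next comes the central step.

\begin{lemma}\label{lem:wf}
Algorithm $\KK$ is wait-free for every $\beta\ge m$.
\end{lemma}

\begin{proof}
Otherwise some job is announced infinitely often. Let $x$ be the smallest such
job. There is a time $t$ after which no log changes and no announcement writes
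or overwrites a job below $x$. At time $t$, let $F^*$ be the set of unlogged
jobs and $T^*$ the set of jobs below $x$ in the array $\nxt$.

Suppose that $p$ announces $x$ on the basis of a scan begun after $t$. Then
$p$ selected $x$ with $F=F^*$, and the part of $T$ below $x$ was $T^*$. (The
scan skips $\nxt_p$, but $p$ goes on to overwrite that cell, so it contains no
job below $x$.) Thus $r_p(|F^*|)$ is the rank of $x$ in $F^*\setminus T^*$. By
\eqref{eq:distinct} this determines $p$. So after some time $t'\ge t$, only
one process $p$ announces $x$, and it does so infinitely often.

Take a scan of $p$, begun after $t'$, that leads it to select $x$. This scan
does not find $x$, and no other process writes $x$ after $t'$, so the next
scan of $p$ does not find $x$ either. Hence $p$ performs and logs $x$,
contrary to the choice of $t$.
\end{proof}

We can now state the main theorem, which is~\cite[Theorem~4.4]{KK} together
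with safety and wait-freedom.

\begin{theorem}\label{thm:main}
For all $\beta\ge m$ and $f\le m-1$, algorithm $\KK$ is a wait-free solution
of the at-most-once problem with
\[
E(n,m,f)\ \ge\ n-(\beta+m-2).
\]
Equality holds when $f=m-1$ and $n\ge\beta+m-1$. In particular, $\beta=m$
guarantees $n-2m+2$ jobs.
\end{theorem}

\begin{proof}
Safety and wait-freedom are Lemmas~\ref{lem:safe} and~\ref{lem:wf}. In a fair
execution some process halts. It then has
$|F|\le|F\setminus T|+|T|\le(\beta-1)+(m-1)$, and every job outside $F$ has
been performed.

For equality, let each $p<m$ announce its first job $r_p(n)$ and crash, and
then run process $m$. It never selects one of these $m-1$ distinct jobs, so
none of its rounds fails. After $i\ge1$ rounds it has
$|F\setminus T|=n-i-(m-1)$, so it halts at $i=n-(\beta+m-2)$.
\end{proof}

\begin{remark}
In~\cite{KK} equality is stated without the two conditions, although the
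execution given there also uses $m-1$ crashes. Neither condition can be
dropped. If $\beta\le n\le\beta+m-2$, the formula is at most $0$. Yet the first
process to complete a round sees only first announcements, which are distinct,
so it performs a job. For fewer crashes take $m=2$, $\beta=8$, $n=9$, $f=0$,
where the formula gives $1$. If at most one job were performed, process~1
would select only jobs $\le3$ and process~2 only jobs $\ge4$. Both first
rounds would then succeed, a contradiction.
\end{remark}

\section{Work Complexity Analysis}\label{sec:work}

Let $\beta\ge3m^2$. We show that two processes select the same job only if
their sets $F$ are far apart, and we charge each failed round to the jobs
whose logging made them so. For a job $x$ and $0\le i\le m$, put
\[
\varphi_i(S)=|S\cap[1,x]|-\frac im\,|S|.
\]
Inserting or deleting one job changes $\varphi_i$ by at most $1$, so
\begin{equation}\label{eq:lip}
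|\varphi_i(S)-\varphi_i(S')|\le|S\mathbin{\triangle}S'|.
\end{equation}

\begin{lemma}\label{lem:far}
Let $\beta\ge3m^2$. If $p\ne q$ select the same job $x$ when their sets of
free jobs are $F$ and $F'$, then $|F\mathbin{\triangle}F'|\ge m|p-q|$.
\end{lemma}

\begin{proof}
For $k=|F|\ge3m^2$ we have $\delta(k)=(k-m+1)/m$, and so
$-m<r_p(k)-(p-1)k/m\le1$. The rank of $x$ in $F$ lies between $r_p(k)$ and
$r_p(k)+m-1$. Hence $|\varphi_{p-1}(F)|\le m$, and likewise
$|\varphi_{q-1}(F')|\le m$. But $\varphi_{p-1}(F')$ and $\varphi_{q-1}(F')$
differ by $|p-q|\,|F'|/m\ge3m|p-q|$. Now \eqref{eq:lip} gives
$|F\mathbin{\triangle}F'|\ge3m|p-q|-2m\ge m|p-q|$.
\end{proof}

Next we count the failures.

\begin{lemma}\label{lem:fail}
If $\beta\ge3m^2$, an execution of $\KK$ has at most $20n$ failed rounds.
\end{lemma}

\begin{proof}
The \emph{span} of a round $A$ runs from the start of the previous round of
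the same process (or of the execution, if there is none) to the last step of
$A$. Let $d(A)$ be the number of jobs logged during the span. Each step lies
in at most two spans of each process, so $\sum_A d(A)\le2mn$. The set $F$ from
which $A$ selects omits all jobs logged before the span and contains all jobs
still unlogged at its end. So at any moment of the span, $F$ differs from the
set of unlogged jobs in at most $d(A)$ elements.

Let a round $A$ of $p$ fail on job $x$. Its scan read an entry $x$ that was
written in a round $B$ of some $q\ne p$, and we \emph{blame} $A$ on $B$.
Process $q$ holds $x$ from the announcement in $B$ until that read. The
announcement therefore lies in the span of $A$, since otherwise the previous
scan of $p$ would have excluded $x$ by Lemma~\ref{lem:scan}. So the two spans
meet, and Lemma~\ref{lem:far} gives
\[
d(A)+d(B)\ge m|p-q|.
\]
At most $4n$ rounds have $d(A)\ge m/2$. Every other failed round has
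$|p-q|\le2d(B)/m$. For a given $B$ this leaves at most $4d(B)/m$ processes
$p$, each with at most two spans containing the announcement in $B$. So these
rounds number at most $\sum_B8d(B)/m\le16n$.
\end{proof}

\begin{theorem}\label{thm:work}
If $\beta\ge3m^2$, algorithm $\KK$ has work $O(nm\log n)$.
\end{theorem}

\begin{proof}
Keep $F$ in a balanced search tree with subtree sizes~\cite{CLRS}, built in
time $O(n)$. Lines~2--3 cost $O(m\log n)$, by removing the jobs of $T$
temporarily. Each process reads each of the at most $n$ log entries at most
once, at cost $O(\log n)$. Apart from this a round costs $O(m\log n)$. At most
$n$ rounds perform a job, at most $20n$ fail, and at most $m$ are unfinished.
\end{proof}

\section{An Algorithm with Linear Work}\label{sec:shares}

Algorithm $\Shares$ (Figure~\ref{fig:shares}) proceeds in phases. In each
phase a process takes about a $1/m$ fraction of the jobs that it believes to
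remain, and the first process to finish stops the others by setting a flag.
The processes agree on the remaining jobs up to $m$ exceptions, so a margin of
$m$ jobs keeps their shares disjoint. There are no collisions to analyze.

The shared cells $\flag_e$ and $\phase_q$ are initially $0$. The shared cell
$I_{q,e}$, for $e\ge0$, stores an interval of jobs by its endpoints and is
initially empty. The value of $F$ in line~5 is the \emph{view} of $p$ in phase
$e$, the set $S$ is its \emph{share}, and line~9 \emph{claims} $x$.

\begin{figure}[ht]
\hrule\smallskip
\begin{tabbing}
00\quad\=\qquad\=\qquad\=\kill
1\>$F\gets\J$;\quad $g_q\gets0$ for each $q$\\
2\>\textbf{for} $e=1,2,\dots$ \textbf{do}\\
3\>\>$\phase_p\gets e$\\
4\>\>\textbf{for} each $q$, including $p$, \textbf{do}\\
 \>\>\>$h\gets\min\{\phase_q,\,e-1\}$; read $I_{q,g_q},\dots,I_{q,h}$ and delete them from $F$; $g_q\gets h$\\
5\>\>\textbf{if} $|F|<6m^2$ \textbf{then} halt\\
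6\>\>$S\gets$ the elements of $F$ whose rank lies in $\bigl((p-1)|F|/m,\ p|F|/m-m\bigr]$\\
7\>\>\textbf{for} each $x\in S$ in increasing order \textbf{do}\\
8\>\>\>\textbf{if} $\flag_e=1$ \textbf{then} go to line 11\\
9\>\>\>$I_{p,e}\gets[\min S,\,x]$\\
10\>\>\>\textbf{if} $\flag_e=0$ \textbf{then} perform $x$\\
11\>\>$\flag_e\gets1$
\end{tabbing}
\hrule
\caption{Algorithm $\Shares$, code for process $p$.}\label{fig:shares}
\end{figure}

\subsection{Analysis}

Fix any execution, and let $U_e$ be the set of jobs that no process claims in
a phase before $e$. Safety and progress both follow from a description of the
views.

\begin{lemma}\label{lem:views}
For each $e$ there is a set $Z_e$ of at most $m$ jobs such that every view $F$
in phase $e$ satisfies $U_e\subseteq F\subseteq U_e\cup Z_e$. Moreover, $F$
contains no job performed in a phase before $e$.
\end{lemma}

\begin{proof}
A job in an interval written in phase $e'<e$ is either claimed by the writer
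in that phase or lies outside the writer's view. So $U_e\subseteq F$ follows
by induction on $e$.

Let $t$ be the first time at which a process enters phase $e$. All earlier
flags are set by then. Suppose that $q$ claims $x$ in phase $e'<e$ before time
$t$. Then $x\notin F$. Indeed, line~4 of phase $e$ has $h\ge e'$, so it reads
$I_{q,e'}$ unless $g_q>e'$. In that case the cell was read earlier, after
$\phase_q$ had exceeded $e'$, when its value was final.

Let $Z_e$ be the set of jobs claimed after time $t$ in phases before $e$. By
line~8 each process makes at most one such claim, and by line~10 no such claim
leads to the job being performed.
\end{proof}

\begin{theorem}\label{thm:shares}
For every $f<m$, algorithm $\Shares$ is a wait-free solution of the
at-most-once problem with effectiveness $n-O(m^2\log n)$ and work
$O(n+m^3\log^2m)$.
\end{theorem}

\begin{proof}
\emph{Safety.} By Lemma~\ref{lem:views}, no job is performed in two different
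phases. Suppose that $x$ lies in the shares of $p<q$ in the same phase $e$,
with views $F$ and $F'$. Line~6 gives $\varphi_p(F)\le-m$ and
$\varphi_p(F')>0$. By \eqref{eq:lip} we get $|F\mathbin{\triangle}F'|>m$,
whereas $F\mathbin{\triangle}F'\subseteq Z_e$.

\emph{Termination.} Suppose that $\flag_e$ gets set. The first process to set
it has a view with $|F|\ge6m^2$ and has claimed its whole share. The share has
at least $|F|/m-m-1$ jobs, of which at most $m$ lie outside $U_e$. Hence
\[
|U_e|-|U_{e+1}|\ \ge\ \frac{|F|}m-2m-1\ \ge\ \frac{|F|}{2m}\ \ge\ \frac{|U_e|}{2m}.
\]
The same holds for all earlier phases, and $U_e\ne\emptyset$, so
$1\le n(1-\frac1{2m})^{e-1}$. Thus there are at most $L=2m\ln n+2$ phases.

\emph{Effectiveness.} When a process halts, fewer than $6m^2$ jobs are
unclaimed, since $U_e\subseteq F$. In each phase a process fails to perform at
most one of the jobs that it claims. So at most $6m^2+mL=O(m^2\log n)$ jobs
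are lost.

\emph{Work.} Store $F$ as a linked list of its maximal intervals, indexed by a
balanced tree that records the number of jobs in each subtree. Deleting an
interval creates at most one node, so it costs $O(\log n)$ amortized. Locating
the ends of $S$ costs $O(\log n)$, and advancing within $S$ costs $O(1)$.
There are at most $n+mL$ claims, and each process reads at most $2L$ intervals
of each process. The work is therefore $O(n+m^2L\log n)=O(n+m^3\log^2n)$.
Finally, $m^3\log^2n$ is $O(n)$ if $n>m^4$, and $O(m^3\log^2m)$ otherwise.
\end{proof}

These bounds imply those of~\cite[Theorem~6.4]{KK} for every constant
$\epsilon>0$. The work is linear whenever $m=O(n^{1/3}/\log^{2/3}n)$.

\section{An Algorithm for the Write-All Problem}\label{sec:wa}

In Write-All the processes must set all cells of an array
$\mathit{wa}[1..n]$ to $1$. Run $\Shares$ with jobs that do nothing, and add
two kinds of writes. A process sets $\mathit{wa}[x]$ just before it claims
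$x$, and it sets $\mathit{wa}[x]$ for all $x\in F$ just before it halts.

\begin{theorem}\label{thm:wa}
This wait-free algorithm solves Write-All with work $O(n+m^3\log^2m)$, for any
number $f<m$ of crashes.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:views} to the execution up to the moment when some
process halts. Every job outside its view has been claimed, and hence written,
and the process has written the rest itself. The added cost is one write per
claim and $O(m^2)$ per process.
\end{proof}

\section{Conclusions}\label{sec:end}

The effectiveness theorem for $\KK$ follows from a write-then-read argument, a
look at the smallest job announced infinitely often, and the loop condition.
The work bounds of Kentros and Kiayias follow, with some savings, from the
fact that a rank moves by at most one when a set changes by one element. We
have not narrowed the gap between $n-2m+2$ and the upper bound $n-m+1$, and
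our proof gives no polynomial work bound for $\KK$ when $m\le\beta<3m^2$.

\end{document}
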